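\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PG}{\Pi_{\mathrm{G}}}
\newcommand{\PR}{\Pi_{\mathrm{R}}}

\title{Quasi-posteriors with arbitrary priors:\\ universality and sharp calibration thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

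\begin{document}
\maketitle

\begin{abstract}
Quasi-posteriors update a prior using only a mean and a variance function. Their credible sets are usually justified by a normal limit in which the prior disappears. We study when they behave like genuine posteriors for arbitrary priors, with no normal limit. We assume independent responses with sub-exponential tails, means in a compact interval, and a correctly specified, smooth and positive variance function. A dimension-free bound compares, in total variation, the law of finitely many quasi-posterior draws with that of exact posterior draws in a Gaussian model. We then find the exact order of the worst-case calibration error, with the true parameter drawn from the prior, in two problems. For regression over a H\"older ball of smoothness $\alpha$ on a regular $d$-dimensional grid, the order is $\min\{1,n^{-(3\alpha-2d)/(6\alpha+2d)}\}$. Hence quasi-posteriors are asymptotically calibrated, uniformly over priors and real-valued response distributions, if and only if $\alpha>2d/3$. Above this threshold the dispersion may be estimated by the method of moments. For selecting one of $p$ bounded and well-conditioned covariates under the canonical link, the worst-case order is $\{(\log p)^3/n\}^{1/2}$ when $n^2\le p\le\exp(n^{1/3})$.
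\end{abstract}

\section{Introduction}

In regression it is often easier to say how the variance of a response changes with its mean than to name its distribution. The quasi-likelihood of \citet{wedderburn1974} is designed for this situation. It requires independent responses $Y_1,\ldots,Y_n$ to satisfy
\begin{equation}\label{eq:second}
\E(Y_i)=\mu_i(\theta_0),\qquad \var(Y_i)=\psi V\{\mu_i(\theta_0)\},
\end{equation}
for a parameter $\theta_0$, a variance function $V$ and a dispersion $\psi$. Combining it with a prior $\Pi$ gives the quasi-posterior
\begin{equation}\label{eq:qp}
Q(\dd\theta)\propto\Pi(\dd\theta)\exp\left\{\sum_{i=1}^n\int_{\mu_*}^{\mu_i(\theta)}\frac{Y_i-t}{\psi V(t)}\,\dd t\right\},
\end{equation}
where the base point $\mu_*$ is immaterial. For generalized linear models, \citet{agnoletto2025} showed that \eqref{eq:qp} is a coherent update in the sense of \citet{bissiri2016}. Building on \citet{miller2021}, they also proved that its credible sets have asymptotically correct coverage.

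That guarantee concerns a fixed number of identified coefficients, for which the prior is eventually irrelevant. Much of the appeal of Bayesian methods lies in smoothing, selection and overparametrized models, where the prior remains influential. Quasi-posteriors are already used in such settings. \citet{linero2024} combines them with regression tree priors and gives supporting theory for the parametric case. \citet{hadjamar2026} use them for variable selection and analyze Bayes factors between fixed models. A genuine likelihood yields calibrated posterior probabilities with every prior, a property that \citet{monahan1992} proposed as a test for likelihood substitutes. We ask when the quasi-likelihood passes this test asymptotically.

Existing nonparametric theory addresses related questions. \citet{kleijn2006} obtain contraction rates under misspecification. Gaussian approximations of posteriors are available for particular classes of priors \citep{castillo2013,shang2018,spokoiny2019}. \citet{grama1998} prove that univariate exponential family regression is asymptotically equivalent to a Gaussian experiment when the smoothness exceeds $1/2$; the usual threshold for such equivalences in dimension $d$ is $d/2$ \citep{brown1996,reiss2008}. These equivalences concern correctly specified likelihoods.

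In this paper we compare the quasi-posterior directly with a genuine posterior that has the same prior. We work under \eqref{eq:second}, with sub-exponential tails, a compact range of means and a smooth positive $V$. Theorem~\ref{th:universal} bounds the total variation distance between the laws of draws from the two posteriors, at any fixed $\theta_0$ and on any parameter space. Theorems~\ref{th:entropy} and~\ref{th:sparse} turn this into calibration bounds that hold for all priors at once, with $\theta_0$ drawn from the prior. Our main result, Theorem~\ref{th:holder}, gives the exact order of the worst-case calibration error for regression over a H\"older ball on a regular grid. The critical smoothness is $2d/3$. Between $d/2$ and $2d/3$, calibration can fail although the mean and variance are correct, and Proposition~\ref{prop:skew} identifies the third moment as the cause. Theorem~\ref{th:psi} treats an estimated dispersion.

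The proofs start from Lindeberg's replacement method \citep{chatterjee2006}. This method underlies universality results for spin glasses \citep{carmona2006} and for low-rank estimation with mismatched likelihoods \citep{guionnet2023}. Closest in spirit, \citet{zou2026} compare log-likelihood processes with Gaussian ones and obtain universality of normalized free energies and posterior observables. Calibration requires total variation control of the draws themselves, and we add two arguments to obtain the sharp threshold. A penalty that decreases along the interpolation carries concentration from the genuine posterior to the quasi-posterior. The skewness term, which replacement alone cannot remove, is then spread over triples of distinct observations and bounded by orthogonality.

\section{Bayesian inference under second-order assumptions}

\subsection{Background and notation}

Let $\M$ be a nondegenerate compact interval with midpoint $\mu_*$. Let $V$ be positive and infinitely differentiable on $\M$, and put $\sigma=(\psi V)^{1/2}$. The parameter space $\Theta$ is any measurable space, and $\mu=(\mu_1,\ldots,\mu_n):\Theta\to\M^n$ is measurable. The model and the prior probability measure $\Pi$ may change with $n$. The dispersion is known until Section~\ref{sec:psi}. The following condition is in force throughout.

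\begin{assumption}\label{as:main}
Given $\theta_0$, the responses are independent, real-valued and satisfy \eqref{eq:second}. The errors $\varepsilon_i=\{Y_i-\mu_i(\theta_0)\}/\sigma\{\mu_i(\theta_0)\}$ satisfy $\E\exp(|\varepsilon_i|/B)\le2$ for a fixed $B\ge3$.
\end{assumption}

The error distributions may be discrete or continuous, and may vary with $i$ and, measurably, with $\theta_0$. We do not require $V$ to come from an exponential family. The norms $\|\cdot\|_q$ on $\R^n$ are not normalized by $n$. Positive constants $c,C$ depend only on $\M,V,\psi,B$ and on quantities declared fixed. They never depend on the sample size, the prior or the number of draws.

\subsection{Calibration}

Draw $\theta_0$ from $\Pi$, generate the data, and then draw $\theta_1,\ldots,\theta_k$ independently from $Q$. If $Q$ were the true posterior, these $k+1$ values would be exchangeable. This is the property checked by simulation-based calibration \citep{cook2006,talts2018}.

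\begin{definition}
The calibration error $\Cal_k$ is the total variation distance from the law of $(\theta_0,\theta_1,\ldots,\theta_k)$ to the set of exchangeable laws on $\Theta^{k+1}$.
\end{definition}

Clearly $\Cal_1\le\Cal_k$. These errors control the credible intervals of all functionals of $\theta$, however irregular.

\begin{proposition}\label{prop:coverage}
Let $\varphi:\Theta\to\R$ be measurable, let $u\in(0,1)$, and let $q_u$ be the lower $u$-quantile of $\varphi$ under $Q$. For every $k$,
\[
\PP\{\varphi(\theta_0)<q_u\}\le u+\Cal_k+3k^{-1/3},\qquad
\PP\{\varphi(\theta_0)\le q_u\}\ge u-\Cal_k-3k^{-1/3}.
\]
\end{proposition}

Coverage is here averaged over the prior. In infinite dimensions even genuine posteriors can fail to have frequentist coverage \citep{freedman1999}. On the other hand, calibration alone does not reward learning, since returning the prior gives $\Cal_k=0$. We therefore prove every upper bound by comparison with the exact posterior of a model whose Fisher information for $\mu_i$ is $1/\{\psi V(\mu_i)\}$.

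\section{Connection with genuine posteriors}

Let $h(x)=\int_{\mu_*}^x\dd t/\sigma(t)$ be the variance-stabilizing transformation. Consider the Gaussian model
\begin{equation}\label{eq:gauss}
z_i\sim\mathcal N[h\{\mu_i(\theta_0)\},1],\qquad i=1,\ldots,n,
\end{equation}
with independent observations, and let $\PG$ be its posterior under the prior $\Pi$. Define
\[
v_i(\theta)=h\{\mu_i(\theta)\}-h\{\mu_i(\theta_0)\},\qquad v=(v_1,\ldots,v_n).
\]
For fixed $\theta_0$, the laws of $k$ draws from the two posteriors are $\E Q^{\otimes k}$ and $\E\PG^{\otimes k}$.

\begin{theorem}\label{th:universal}
There are constants $r_0,\lambda,C>0$ such that, for every prior, every fixed $\theta_0$, every $k$ and every measurable $A\subseteq\{\theta:\|v(\theta)\|_\infty\le r_0\}$,
\[
\big\|\E Q^{\otimes k}-\E\PG^{\otimes k}\big\|_{\TV}\le Ck^4\left[\E Q(A^c)+\E\PG(A^c)+\E\min\left\{1,\int_A\big(e^{\lambda\|v\|_3^3}-1\big)\,\dd\PG\right\}\right].
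\]
\end{theorem}

The sum $\|v\|_3^3$ plays the role of Lyapunov's ratio in the central limit theorem. If it tends to zero in probability under both posteriors, then the distance tends to zero for each fixed $k$. Contraction of both in the maximum norm at a rate $o(n^{-1/3})$ is enough. In that case, any credible set computed from $k$ draws has the same asymptotic frequentist coverage as in the Gaussian model. Neither posterior needs to be unimodal or to have a limit.

\section{Calibration for every prior}

\subsection{Models with small entropy}

We now draw $\theta_0$ from the prior. The conditions on the two posteriors can then be replaced by a condition on the model alone. For $1\le D\le n$, say that the model has \emph{entropy at most $D$} if $\Theta$ can be partitioned into at most $e^D$ measurable cells, within each of which $\|\mu(\theta)-\mu(\theta')\|_\infty\le D/n$.

\begin{theorem}\label{th:entropy}
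There is a constant $C_0$ with the following property. Suppose the model has entropy at most $D$, and let
\[
\Lambda=\sup\big\{\|\mu(\theta)-\mu(\theta')\|_3^3:\ \|\mu(\theta)-\mu(\theta')\|_2^2\le C_0D\big\}.
\]
For every prior, the law of $(\theta_0,\ldots,\theta_k)$ is within $Ck^4(\Lambda+e^{-D})$, in total variation, of its counterpart in model \eqref{eq:gauss}. In particular, $\Cal_k\le Ck^4(\Lambda+e^{-D})$.
\end{theorem}

\begin{example}[Unidentified models]
Let $\mu_i(\theta)=f(x_i,\theta)$, where the $x_i$ form a regular grid in $[0,1]^d$, $\Theta$ is a fixed Euclidean cube, and $f$ is a fixed Lipschitz function with values in $\M$. This includes neural networks with a fixed architecture and bounded weights and outputs. One can take $D=C\log n$. The Lipschitz property in $x$ gives $\|v\|_2^2\ge cn\|v\|_\infty^{d+2}$. Hence $\Cal_k\le Ck^4(\log n)(\log n/n)^{1/(d+2)}$ for every prior.
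\end{example}

Consider next a sparse generalized linear model $\mu_i(\beta)=g^{-1}(x_i^\top\beta)$. The link $g$ is fixed and continuously differentiable on $\M$, with nonvanishing derivative. The parameter space consists of the vectors $\beta\in\R^p$ with at most $s$ nonzero entries and with $x_i^\top\beta\in g(\M)$ for all $i$. Call the design $X$ \emph{admissible} if $|x_{ij}|\le2$ and $\|X\beta\|_2^2\ge n\|\beta\|_2^2/2$ whenever $\beta$ has at most $2s$ nonzero entries.

\begin{theorem}\label{th:sparse}
Let $n\ge2$ and $1\le s\le n$.
\begin{enumerate}
\item[(i)] For every admissible design and every prior, $\Cal_k\le Ck^4s^2\{\log^3(np)/n\}^{1/2}$.
\item[(ii)] Let $s=1$, $g'=1/V$ and $g(\mu_*)=0$. For all large $n$ and $n^2\le p\le\exp(n^{1/3})$, there are an admissible design, a prior and response distributions satisfying Assumption~\ref{as:main} for which $\Cal_1\ge c\{(\log p)^3/n\}^{1/2}$.
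\end{enumerate}
\end{theorem}

The boundary $\log p\asymp n^{1/3}$ is also the one for normal calibration of simultaneous tests \citep{fan2007}. At this boundary, the construction in part (ii) has $\|v\|_\infty\le Cn^{-1/3}$ on the support of the prior. Thus the rate $o(n^{-1/3})$ mentioned after Theorem~\ref{th:universal} cannot be relaxed to $O(n^{-1/3})$.

\subsection{Nonparametric regression}\label{sec:holder}

For regression functions of smoothness $\alpha$, the minimax rate $n^{-\alpha/(2\alpha+d)}$ is $o(n^{-1/3})$ only if $\alpha>d$. Smoothness, however, produces a cancellation that Theorem~\ref{th:universal} does not use.

Fix $\alpha,R>0$ and $d\ge1$. Let $n=N^d$, and let $x_1,\ldots,x_n$ be the grid $\{1/N,\ldots,1\}^d$. Take
\[
\Theta=\big\{f:[0,1]^d\to\M:\ \|f-\mu_*\|_{C^\alpha}\le R\big\},\qquad \mu_i(f)=f(x_i),
\]
with the Borel $\sigma$-field of the uniform norm. The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$, and the H\"older constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Put
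\[
\epsilon_n=\min\big\{1,\ n^{-(3\alpha-2d)/(6\alpha+2d)}\big\}.
\]

\begin{theorem}\label{th:holder}
For all large $n$ and every $k$,
\[
c\,\epsilon_n\le\sup\Cal_k\le Ck^4\epsilon_n,
\]
where the supremum is over all priors on $\Theta$ and all response distributions satisfying Assumption~\ref{as:main}. In particular, for fixed $k$ the supremum tends to zero if and only if $\alpha>2d/3$.

Moreover, there is a fully specified model, depending only on $\M,V,\psi$ and having Fisher information $1/\{\psi V(\mu_i)\}$ for $\mu_i$, such that the law of $(\theta_0,\ldots,\theta_k)$ is always within $Ck^4\epsilon_n$, in total variation, of its counterpart in that model.
\end{theorem}

The upper bound needs no prior mass condition. It covers, for instance, Gaussian process or random series priors conditioned on $\Theta$, with any hyperprior. As $\alpha$ grows, the exponent approaches the Berry--Esseen value $1/2$. The lower bound holds for every variance function considered here, including a constant one.

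An exponential dispersion family with variance $\psi V$ has third central moment $\psi^2VV'$. If the responses share this moment, the obstruction between $d/2$ and $2d/3$ disappears.

\begin{proposition}\label{prop:skew}
In the setting of Theorem~\ref{th:holder}, suppose that $\alpha>d/2$ and that, for all $i$ and $\theta_0$, the third central moment of $Y_i$ is $\psi^2(VV')\{\mu_i(\theta_0)\}$. Then, for all large $n$ and every prior,
\[
\Cal_k\le Ck^4(\log n)^7n^{-(2\alpha-d)/(2\alpha+d)}.
\]
\end{proposition}

\subsection{Estimated dispersion}\label{sec:psi}

\citet{agnoletto2025} recommend estimating the dispersion by the method of moments. We use
\[
\hat\psi=\frac1n\sum_{i=1}^n\frac{(Y_i-\hat\mu_i)^2}{V(\hat\mu_i)},
\]
with $V$ extended to a smooth positive function on $\R$ that is constant outside a bounded interval. Let $\hat Q$ be \eqref{eq:qp} with $\hat\psi$ in place of $\psi$, defined arbitrarily if $\hat\psi=0$.

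\begin{theorem}\label{th:psi}
Take any sequence of priors and of response distributions satisfying Assumption~\ref{as:main}, with $\theta_0\sim\Pi$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] In Theorem~\ref{th:entropy}, $D\to\infty$, $D^3/n\to0$ and $\Lambda\to0$. The fit is $\hat\mu=\mu(\hat\theta)$, where the estimator $\hat\theta$ maximizes the log-quasi-likelihood to within a fixed constant.
\item[(ii)] In Theorem~\ref{th:holder}, $\alpha>2d/3$. The fit $\hat\mu$ is obtained by least squares with piecewise polynomials of degree less than $\alpha$, on dyadic cubes with side of order $n^{-1/(2\alpha+d)}$.
\end{enumerate}
Then $\E\|\hat Q-Q\|_{\TV}\to0$. Consequently the calibration error of $\hat Q$ tends to zero for each fixed $k$.
\end{theorem}

\section{Illustration: the origin of the threshold}

The following informal calculation describes the priors used for the lower bound. Take $\psi V=1$ and divide the design into $J$ blocks. On each block place a bump of height $a=J^{-\alpha/d}$, multiplied by an independent, centered and skewed coefficient. Finally, multiply the whole function by one fair random sign.

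The two signs give the data the same mean and covariance. To leading order, the quasi-posterior log-odds of the sign is therefore a cubic statistic of the block sums. Skewed errors shift this statistic, and the quasi-likelihood reads the shift as evidence about the sign. The shift has order $na^3$, while the standard deviation has order $J^{1/2}(na^2/J)^{3/2}$. The resulting bias in the probability of the sign has order
\[
\min\big\{nJ^{-3\alpha/d},\ J/\sqrt n\big\},
\]
as long as this is at most one. Balancing the two terms gives $\epsilon_n$. At $\alpha=2d/3$, both equal one when $J=\sqrt n$.

\section{Discussion}

Under our assumptions, two moments can stand in for a likelihood in problems where the prior never washes out. The thresholds show how far this extends. Beyond them, a prior can make the quasi-posterior confuse the shape of the errors with the shape of the signal.

The lower bounds are worst-case statements. They use priors that depend on $n$ and two-point response distributions. They do not imply failure for a particular Gaussian process prior, or under restrictions on the support of the response such as binary data. The upper bounds use sub-exponential tails and a compact range of means, and we have not optimized the factor $k^4$. We leave open whether an update that estimates the skewness can remain efficient and calibrated for all priors when $d/2<\alpha\le2d/3$.

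\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:coverage}}

Attach an independent uniform variable to each $\varphi(\theta_j)$ and order the pairs lexicographically. Let $U$ be the probability that pair $1$ lies below pair $0$, given the data and pair $0$. The number $N'$ of pairs below pair $0$ is $\mathrm{Binomial}(k,U)$ given $U$. Under an exchangeable law it would be uniform on $\{0,\ldots,k\}$, so its law is within $\Cal_k$ of uniform. Chebyshev's inequality gives $\PP(|N'/k-U|\ge k^{-1/3})\le k^{-1/3}/4$. Therefore
\[
|\PP(U<u)-u|\le\Cal_k+\tfrac54k^{-1/3}+(k+1)^{-1}.
\]
The claim follows from $\{\varphi(\theta_0)<q_u\}\subseteq\{U<u\}\subseteq\{\varphi(\theta_0)\le q_u\}$. \qed

\subsection{A comparison lemma}

Let $\pi$ be a probability measure. For a bounded function $H$, let $\pi_H$ be the probability measure proportional to $e^H\pi$. We write $\pi_H(f)$ for the integral of $f$.

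Let $v_i,w_i,W$ be bounded measurable functions with $w_i\ge v_i^4$. For $a=0,1$, let $(\ell_i^a,\zeta_i^a,U_i^a)$ be independent over $i=1,\ldots,n$. Here $\ell_i^a$ is a jointly measurable random function, and $\zeta_i^a$ and $U_i^a\ge1$ are random variables. For an array $T=(T_{ijl})$, put $\|T\|^2=\sum T_{ijl}^2$ and $T(x,y,z)=\sum T_{ijl}x_iy_jz_l$. We impose three conditions, with constants $B_1\ge1$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] For all $i$ and $a$, we have $|\ell_i^a|\le U_i^a|v_i|$, $|\zeta_i^a|\le U_i^a$, $\E\exp(U_i^a/B_1)\le2$, and
\[
\E\zeta_i^a=0,\qquad \E(\zeta_i^a)^2=1,\qquad \{\E(\zeta_i^a\ell_i^a)-v_i\}^2\le B_1w_i.
\]
\item[(b)] There are numbers $|\gamma_i|\le B_1$ such that, for $j=1,2,3$ and all $\theta_1,\ldots,\theta_j$,
\[
\left|\E\prod_{m\le j}\ell_i^1(\theta_m)-\E\prod_{m\le j}\ell_i^0(\theta_m)-1(j=3)\,\gamma_i\prod_{m\le j}v_i(\theta_m)\right|\le B_1\sum_{m\le j}w_i(\theta_m).
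\]
\item[(c)] Let $S(x,y,z)=\sum_i\gamma_ix_iy_iz_i$. There is an array $T$, vanishing unless its three indices are distinct, such that $\|T\|\le\epsilon$ and
\begin{gather*}
\sum_iw_i+\sum_{i,j,l}|T_{ijl}|(w_i+w_j+w_l)\le W,\\
|(S-T)\{v(\theta_1),v(\theta_2),v(\theta_3)\}|\le\epsilon+W(\theta_1)+W(\theta_2)+W(\theta_3).
\end{gather*}
\end{enumerate}

\begin{lemma}\label{lem:compare}
There are $r_0\in(0,1]$, $\lambda$ and $C$, depending only on $B_1$, with the following property. If (a)--(c) hold and $|v_i|\le r_0$ for all $i$, then the measures $\pi^a=\pi_{\sum_i\ell_i^a}$ satisfy
\[
\big\|\E(\pi^1)^{\otimes k}-\E(\pi^0)^{\otimes k}\big\|_{\TV}\le Ck^4\big[\epsilon+\E\min\{1,\pi^0(e^{\lambda W}-1)\}\big].
\]
\end{lemma}

We interpolate by choosing each summand at random. \citet{knowles2017} use such an interpolation, together with a differential inequality, for random matrices.

\begin{proof}
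Take $r_0=1/(8B_1)$, so that $\E\{(U_i^a)^m\exp(4r_0U_i^a)\}\le C$ for each fixed $m$. Fix a measurable function $f$ of $k$ arguments with values in $[0,1]$. For $u\ge0$, define
\[
R_u(H)=\frac1{\pi_H(e^{uW})},\qquad F(H)=R_u(H)\,\pi_H^{\otimes k}(f),\qquad \nu_H=R_u(H)(\pi_H+\pi_{H+uW}).
\]
Thus $0\le F\le1$. Since $\pi_{H+uW}(W)$ increases with $u$,
\begin{equation}\label{eq:penalty}
\nu_H(W)\le2R_u(H)\pi_{H+uW}(W)=-2\,\partial_uR_u(H).
\end{equation}

\emph{Step 1: derivatives.} The derivative of $R_u$ in a direction $y$ is $R_u\{\pi_H(y)-\pi_{H+uW}(y)\}$. Differentiating a copy of $\pi_H$ or $\pi_{H+uW}$ multiplies it by $y$ minus its mean under that measure. By induction, for $j\le4$, the derivative $F^{(j)}(H)[y_1,\ldots,y_j]$ is a sum of at most $Ck^j$ terms of the form
\[
\pm R_u(H)\int f(\theta_1,\ldots,\theta_k)\,y_1(\theta_{a_1})\cdots y_j(\theta_{a_j}),
\]
where each integral is against a product of copies of $\pi_H$ and $\pi_{H+uW}$. Consequently
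\begin{equation}\label{eq:deriv}
F^{(j)}(H)[y_1,\ldots,y_j]=\int y_1(\theta_1)\cdots y_j(\theta_j)\,\dd M_{j,H},
\end{equation}
for a signed measure $M_{j,H}$ such that each marginal of $|M_{j,H}|$ is at most $Ck^j\nu_H$. We also have
\begin{equation}\label{eq:stable}
e^{-4\|y\|_\infty}\nu_H\le\nu_{H+y}\le e^{4\|y\|_\infty}\nu_H.
\end{equation}

\emph{Step 2: interpolation.} Independently for each $i$, let $(\ell_i,\zeta_i,U_i)$ be of type $a=1$ with probability $t$, and of type $a=0$ otherwise. Write $\E_t$ for the expectation. Put $H=\sum_i\ell_i$, and let $H_I$ omit the summands in $I$. If $|I|\le3$, then \eqref{eq:stable} and independence give
\begin{equation}\label{eq:cavity}
\E_t\nu_{H_I}(w)\le C\,\E_t\nu_H(w)\qquad\text{for every }w\ge0.
\end{equation}
A product of four factors $|v_i(\theta)|$ is at most the sum of their fourth powers. Using \eqref{eq:deriv} for the fourth derivative, together with \eqref{eq:stable} and \eqref{eq:cavity}, we obtain for $I=\{i,j,l\}$, with repetitions allowed,
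\begin{equation}\label{eq:restore}
\E_t\big|\{F^{(3)}(H)-F^{(3)}(H_I)\}[v_i,v_j,v_l]\big|\le Ck^4\,\E_t\nu_H(w_i+w_j+w_l).
\end{equation}

The function $\E_tF(H)$ is a polynomial in $t$, with
\[
\partial_t\E_tF(H)=\sum_i\E_t\{F(H_{\{i\}}+\ell_i^1)-F(H_{\{i\}}+\ell_i^0)\}.
\]
Expand both terms to third order about $H_{\{i\}}$. The expected remainders are at most $Ck^4\E_t\nu_{H_{\{i\}}}(v_i^4)$. For the other terms, integrate over $\ell_i^a$ inside \eqref{eq:deriv} and apply (b). By \eqref{eq:cavity} and \eqref{eq:restore},
\[
\partial_t\E_tF(H)=\frac16\sum_i\gamma_i\,\E_tF^{(3)}(H)[v_i,v_i,v_i]+O\{k^4\E_t\nu_H(W)\}.
\]
Condition (c) and \eqref{eq:deriv} allow us to replace $S$ by $T$:
\begin{equation}\label{eq:spread}
\partial_t\E_tF(H)=\frac16\sum_{i,j,l}T_{ijl}\,\E_tF^{(3)}(H)[v_i,v_j,v_l]+O[k^4\{\epsilon+\E_t\nu_H(W)\}].
\end{equation}

\emph{Step 3: orthogonality.} Let $I=\{i,j,l\}$ have three distinct elements. The product $\zeta_i\zeta_j\zeta_l$ is orthogonal to any bounded variable that does not involve one of these three summands. We may therefore replace $F(H)$ by its third mixed difference, which gives
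\[
\E_t\{\zeta_i\zeta_j\zeta_lF(H)\}=\int_{[0,1]^3}\E_t\big\{\zeta_i\zeta_j\zeta_l\,F^{(3)}(H_I+x_1\ell_i+x_2\ell_j+x_3\ell_l)[\ell_i,\ell_j,\ell_l]\big\}\,\dd x.
\]
We make three replacements, each at a cost of at most $Ck^4\E_t\nu_H(w_i+w_j+w_l)$. First, evaluate $F^{(3)}$ at $H_I$, bounding the error by the fourth derivative. By independence, the result is $\E_tF^{(3)}(H_I)[\bar v_i,\bar v_j,\bar v_l]$, where $\bar v_i=\E_t(\zeta_i\ell_i)$. Second, replace each $\bar v$ by $v$. This uses $|\bar v_i|\le C|v_i|$, $(\bar v_i-v_i)^2\le B_1w_i$ and $|xyz|\le x^2+y^4+z^4$. Third, apply \eqref{eq:restore}.

By (c), the sum in \eqref{eq:spread} is thus within $Ck^4\E_t\nu_H(W)$ of
\[
\E_t\Big\{F(H)\sum_{i,j,l}T_{ijl}\zeta_i\zeta_j\zeta_l\Big\}.
\]
The products indexed by different three-element sets are orthonormal. Since $|F|\le1$, the last expectation is at most $\sqrt6\|T\|$ in absolute value. Put $\Gamma(t,u)=-\partial_u\E_tR_u(H)\ge0$. By \eqref{eq:penalty}, there is a constant $C_1$, independent of $u$, such that
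\begin{equation}\label{eq:diffineq}
|\partial_t\E_tF(H)|\le C_1k^4\{\epsilon+\Gamma(t,u)\}.
\end{equation}

\emph{Step 4: removing the penalty.} Let $\lambda=C_1+1$, $u(t)=\lambda(1-t)$ and $r(t)=\E_tR_{u(t)}(H)$. Inequality \eqref{eq:diffineq} with $f=1$ and $k=1$ gives $r'(t)\ge\Gamma\{t,u(t)\}-C_1\epsilon$. As $r(1)=1$,
\[
\int_0^1\Gamma\{t,u(t)\}\,\dd t\le1-r(0)+C_1\epsilon.
\]
For general $f$ we have $|\partial_u\E_tF(H)|\le\Gamma$. Hence $\E_tF(H)$ changes by at most $Ck^4\{\epsilon+1-r(0)\}$ along the path $u(t)$. It ends at $\E(\pi^1)^{\otimes k}(f)$ and starts within $1-r(0)$ of $\E(\pi^0)^{\otimes k}(f)$. Finally, $1-1/x\le\min(1,x-1)$ for $x\ge1$.
\end{proof}

Suppose the hypotheses hold only on a set $A$, and let $\Pi^a\propto\exp(\sum_i\ell_i^a)\Pi$. Apply the lemma to $\pi=\Pi(\cdot\mid A)$. Conditioning on $A$ changes $(\Pi^a)^{\otimes k}$ by at most $k\Pi^a(A^c)$. Also, $\min(1,x/q)\le1-q+\min(1,x)$ for $x\ge0$ and $0<q\le1$. We conclude that
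\begin{multline}\label{eq:local}
\big\|\E(\Pi^1)^{\otimes k}-\E(\Pi^0)^{\otimes k}\big\|_{\TV}\\
\le Ck^4\left[\epsilon+\E\Pi^1(A^c)+\E\Pi^0(A^c)+\E\min\left\{1,\int_A(e^{\lambda W}-1)\,\dd\Pi^0\right\}\right].
\end{multline}
If $\Pi(A)=0$, this bound is trivial.

\subsection{Proof of Theorem~\ref{th:universal} and a second reference model}\label{sec:reference}

Fix $i$ and let $\rho=\sigma'\{\mu_i(\theta_0)\}$. The $i$th log-quasi-likelihood ratio of $\theta$ to $\theta_0$ is $\ell_i^1=\varepsilon_ia(v_i)-b(v_i)$, where $a(0)=b(0)=0$. Since $\dd\mu_i/\dd v_i=\sigma(\mu_i)$, we have $a'=\sigma\{\mu_i(\theta_0)\}/\sigma(\mu_i)$ and $b'=\{\mu_i-\mu_i(\theta_0)\}/\sigma(\mu_i)$. It follows that
\[
a(x)=x-\rho x^2/2+O(|x|^3),\qquad b(x)=x^2/2-\rho x^3/6+O(x^4),\qquad b(x)\ge cx^2.
\]
At points where $v_i$ equals $x,y,z$, the joint cumulants of $\ell_i^1$ of orders one, two and three are therefore
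\begin{equation}\label{eq:cumulants}
-\frac{x^2}2+\frac{\rho x^3}6,\qquad xy-\frac\rho2xy(x+y),\qquad \kappa_i\,xyz,
\end{equation}
up to $O(x^4+y^4+z^4)$, where $\kappa_i=\E\varepsilon_i^3$. The joint moments have the same expansions, because the first cumulant is of second order.

In model \eqref{eq:gauss}, the log-likelihood ratio is $\ell_i^0=Z_iv_i-v_i^2/2$ with $Z_i$ standard normal. Its moments agree with \eqref{eq:cumulants} up to cubic terms. Thus (a)--(c) hold on $A$ with
\[
\zeta_i^1=\varepsilon_i,\quad \zeta_i^0=Z_i,\quad U_i^a=C(1+|\zeta_i^a|),\quad w_i=|v_i|^3,\quad W=\|v\|_3^3,
\]
and with $\gamma_i$, $T$ and $\epsilon$ equal to zero. Inequality \eqref{eq:local} proves Theorem~\ref{th:universal}. \qed

\medskip
For Theorem~\ref{th:holder} we need a genuine model that also reproduces the terms involving $\rho$. Models with prescribed Fisher information and score skewness exist in great generality \citep{le2006}; we give an explicit one. Write $\xi=h(\mu_i)$ and regard $\rho=\sigma'\circ h^{-1}$ as a function of $\xi$. Let $\bar\rho=1+\max|\rho|$. For a constant $\nu>0$, choose smooth functions on $h(\M)$ with
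\[
\phi_+'=\{(\bar\rho+\rho)/\nu\}^{1/3},\qquad \phi_-'=-(\bar\rho/\nu)^{1/3},\qquad \chi'=\{1-\nu(\phi_+')^2-\nu(\phi_-')^2\}^{1/2}.
\]
Since $\nu(\phi_\pm')^2=O(\nu^{1/3})$, we can fix $\nu$ so that $1/2\le\chi'\le1$. In the \emph{reference model}, observation $i$ consists of three independent variables: one is $\mathcal N\{\chi(\xi),1\}$, and two are gamma with shape $\nu$ and scales $e^{\phi_\pm(\xi)}$. Denote its posterior by $\PR$.

Each component is an exponential family, with natural parameter $\vartheta(\xi)$ and cumulant function $\mathcal K$. Put $I_2=\mathcal K''(\vartheta)(\vartheta')^2$ and $I_3=\mathcal K'''(\vartheta)(\vartheta')^3$, so that $I_2'=I_3+2\mathcal K''(\vartheta)\vartheta'\vartheta''$. By Taylor expansion, the first three joint cumulants of its log-likelihood ratio are, up to fourth-order terms,
\[
-\frac{I_2x^2}2-\frac{(3I_2'-I_3)x^3}{12},\qquad I_2xy+\frac{I_2'-I_3}4xy(x+y),\qquad I_3\,xyz.
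\]
A gamma component has $I_2=\nu(\phi_\pm')^2$ and $I_3=2\nu(\phi_\pm')^3$. The normal component has $I_2=(\chi')^2$ and $I_3=0$. The totals are $I_2\equiv1$ and $I_3=2\rho$. Hence the reference model has Fisher information $1/\sigma^2(\mu_i)$ for $\mu_i$, and it satisfies \eqref{eq:cumulants} with $2\rho$ in place of $\kappa_i$.

Take $\ell_i^0$ to be its log-likelihood ratio and $\zeta_i^0$ its score for $\xi$. Take $U_i^0$ to be a large constant times one plus the sum of the absolute values of the three components. Then $\E(\zeta_i^0\ell_i^0)=v_i+O(v_i^2)$. Conditions (a) and (b) hold for any $w_i\ge v_i^4$, with
\begin{equation}\label{eq:gamma}
\gamma_i=\kappa_i-2\sigma'\{\mu_i(\theta_0)\}.
\end{equation}
This quantity vanishes exactly when the third central moment of $Y_i$ is $\psi^2VV'$.

\subsection{Proof of Theorem~\ref{th:entropy}}

Let $H=\sum_i\ell_i$ be the log-quasi-likelihood ratio to $\theta_0$, or the log-likelihood ratio in either of the two genuine models. From now on,
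\[
A=\{\theta:\|\mu(\theta)-\mu(\theta_0)\|_2^2\le C_0D\}.
\]

\begin{lemma}\label{lem:contract}
Suppose that the model has entropy at most $D$, that $\theta_0\sim\Pi$, and that $C_0$ is a large enough constant. With probability at least $1-3e^{-D}$, we have $H\le-D$ on $A^c$ and $\Pi_{tH}(A^c)\le e^{-D}$ for all $t\in[1/2,2]$.
\end{lemma}

\begin{proof}
In all three cases, $\ell_i$ is $U_i$-Lipschitz in $v_i$ and $\E\ell_i\le-cv_i^2$. In the reference model the latter bound comes from the normal component. Except with probability $e^{-n}$ we have $\sum_iU_i\le2B_1n$, and then $H$ oscillates by at most $C_2D$ on each cell. Except with probability $e^{-D}$, the cell containing $\theta_0$ has prior mass at least $e^{-2D}$.

Fix a representative of each cell. A cell has squared Euclidean diameter at most $D^2/n\le D$. For $C_0\ge4$, the representative of any cell meeting $A^c$ thus has $\|v\|_2^2\ge cC_0D$. For a small fixed $u>0$,
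\[
\E e^{u\ell_i}\le1+u\E\ell_i+Cu^2v_i^2\le e^{-c_1uv_i^2}.
\]
Markov's inequality gives $\PP(H>-c_1\|v\|_2^2/2)\le\exp(-c_1u\|v\|_2^2/2)$ at each representative. For large $C_0$, a union bound shows that $H\le-(cC_0-C_2)D$ on $A^c$, except with a further probability $e^{-D}$. On the cell of $\theta_0$ we have $H\ge-C_2D$. Therefore
\[
\Pi_{tH}(A^c)\le\exp\{2D+2C_2D-(cC_0-C_2)D/2\},
\]
and both claims follow for large $C_0$.
\end{proof}

On $A$ we have $\|v\|_\infty^3\le\|v\|_3^3\le C\Lambda$. If $\Lambda$ exceeds a small constant, Theorem~\ref{th:entropy} is trivial. Otherwise, apply Theorem~\ref{th:universal}, integrate over $\theta_0$, and use Lemma~\ref{lem:contract}. The joint law in the Gaussian model is exchangeable, which gives the bound on $\Cal_k$. \qed

\subsection{A lower bound for block priors}

An affine change of the response leaves $Q$ unchanged, so assume $\mu_*=0$ and $\sigma(0)=1$. In terms of the canonical parameter $\eta=\int_0^\mu\dd t/\sigma^2(t)$, the log-quasi-likelihood of one observation is $Y\eta-\mathcal K(\eta)$. Here $\mathcal K(\eta)=\eta^2/2+O(|\eta|^3)$ and $\mu=\mathcal K'(\eta)=\eta+O(\eta^2)$.

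Let $G$ put mass $1/5$ at $2$ and $4/5$ at $-1/2$. It has mean zero, variance one and third moment $3/2$. Take $J$ disjoint blocks of observations, each carrying the same list of weights $b_i\ge0$. Let $q_2=\sum b_i^2$ and $q_3=\sum b_i^3$, the sums being over one block. The prior is
\[
\eta_i=\omega u_jb_i\quad(i\text{ in block }j),\qquad \eta_i=0\quad(i\text{ in no block}),
\]
where $\omega$ is a fair sign and $u_1,\ldots,u_J\sim G$, all independent. Consider the two response laws
\[
\PP_\pm:\qquad Y_i=\mu_i\pm\sigma(\mu_i)e_i,\qquad e_i\sim G\text{ independently}.
\]
Both satisfy Assumption~\ref{as:main}.

\begin{lemma}\label{lem:lower}
There is $c>0$ such that, if $q_2\le c$, $Jq_2^3\le1$ and $Jq_3\le1$, then
\[
\E_+Q(\omega=1)-\E_-Q(\omega=1)\ge cJq_3.
\]
\end{lemma}

\begin{proof}
Let $S_j=\sum b_iY_i$ over block $j$, and let $\phi$ be the logistic function. Then $Q(\omega=1)=\phi(L)$, where $L=\sum_j\Phi(S_j)$ and
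\[
\Phi(x)=\log\int e^{ux-\sum_i\mathcal K(ub_i)}G(\dd u)-\log\int e^{-ux-\sum_i\mathcal K(-ub_i)}G(\dd u).
\]
The first four derivatives of $\Phi$ are bounded, being sums or differences of cumulants of bounded variables. At $x=0$, the two tilted laws are within $O(q_2)$ of $G$. Therefore
\[
|\Phi'(x)|+|\Phi''(x)|+|\Phi'''(x)-3|\le C(q_2+|x|).
\]
For $i$ in block $j$, the chain rule now gives
\begin{equation}\label{eq:third}
\partial_{Y_i}^3\phi(L)=b_i^3\{3\phi'(L)+O(q_2+|S_j|)\},\qquad |\partial_{Y_i}^4\phi(L)|\le Cb_i^4.
\end{equation}

Pass from $\PP_-$ to $\PP_+$ by changing the sign of one error at a time. At the step for $i$, let $\E_\circ$ refer to the intermediate law with the $i$th error set to zero. Under any such law, $\E_\circ S_j^6\le Cq_2^3$. Expand about $Y_i=\mu_i$. The terms of order at most two cancel, and $\sigma(\mu_i)=1+O(b_i)$. By \eqref{eq:third}, the change in $\E\phi(L)$ is
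\begin{equation}\label{eq:flip}
b_i^3\big\{\tfrac32\E_\circ\phi'(L)+O(q_2^{1/2})\big\}.
\end{equation}
It suffices to show that $\E_\circ|L|\le C$. Indeed, this gives $\E_\circ\phi'(L)\ge c$, and we can sum \eqref{eq:flip} over $i$ when $q_2$ is small.

Define $\Phi_0$ as $\Phi$, with both sums $\sum_i\mathcal K(\pm ub_i)$ replaced by $q_2u^2/2$. Then $|\Phi-\Phi_0|\le Cq_3$. The function $\Phi_0$ is odd, its first three derivatives are bounded, and $\Phi_0'(0)=O(q_2)$. Thus $|\Phi_0(x)|\le C(q_2|x|+|x|^3)$, and $\E_\circ\Phi_0(S_j)^2\le Cq_2^3$.

Given $(\omega,u_j)$, the sum $S_j$ has mean $\omega u_jq_2+O(q_3)$ and variance $q'+O(q_3)$. Here $q'$ is the nonrandom sum of $b_i^2$ over the errors present in the block. The third absolute moments of its centered summands add up to $O(q_3)$. Replacing these summands by normal variables, one at a time, gives
\[
\E_\circ\{\Phi_0(S_j)\mid\omega,u_j\}=\bar\Phi(\omega u_jq_2)+O(q_3),\qquad \bar\Phi(x)=\E\Phi_0(x+\sqrt{q'}Z),
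\]
with $Z$ standard normal. The function $\bar\Phi$ is odd with bounded third derivative, and $\E u_j=0$. Hence $|\E_\circ\{\Phi_0(S_j)\mid\omega\}|\le C(q_3+q_2^3)$. The blocks are independent given $\omega$, so
\[
\E_\circ|L|\le C\{Jq_3+Jq_2^3+(Jq_2^3)^{1/2}\}\le C.\qedhere
\]
\end{proof}

An exchangeable law gives equal probability to $\omega(\theta_0)=1$ and $\omega(\theta_1)=1$. Whenever the fair sign $\omega$ is a function of the parameter, it follows that
\begin{equation}\label{eq:sign}
\Cal_1\ge\tfrac14|\E_+Q(\omega=1)-\E_-Q(\omega=1)|
\end{equation}
under at least one of the two response laws.

\subsection{Proof of Theorem~\ref{th:sparse}}

(i) Admissibility gives $\|\beta\|_2\le C$ on the parameter space. Partition it by support and by cubes of side $c/(sn)$. This gives entropy at most $D=Cs\log(np)$; if this number exceeds $n$, the claim is trivial. Moreover,
\[
\|\mu(\beta)-\mu(\beta')\|_\infty\le Cs^{1/2}\|\beta-\beta'\|_2\le C(s/n)^{1/2}\|\mu(\beta)-\mu(\beta')\|_2.
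\]
Thus $\Lambda\le C(s/n)^{1/2}D^{3/2}$, and Theorem~\ref{th:entropy} applies.

(ii) The link is a constant multiple of $\eta$. Draw the entries of $X$ independently from $G$, and set $b^2=t(\log p)/n$ for a small constant $t$. Let the prior choose a uniform index $j$ and a fair sign $\omega$, and scale the $j$th coefficient so that $\eta_i=\omega bx_{ij}$. Averaged over $X$, the law of $(\omega,Y)$ is that of Lemma~\ref{lem:lower} with $n$ singleton blocks. The conditions of that lemma hold for large $n$, because $nb^3\le t^{3/2}$.

The odds of the sign under the sparse prior are $\hat Z_+/\hat Z_-$, and those under the block prior are $Z_+/Z_-$, where
\[
\hat Z_\pm=\frac1p\sum_{j=1}^p\prod_ie^{\pm bx_{ij}Y_i-\mathcal K(\pm bx_{ij})},\qquad
Z_\pm=\prod_i\int e^{\pm bxY_i-\mathcal K(\pm bx)}G(\dd x).
\]
The responses are bounded, so each exponential equals $1\pm bxY_i+O(b^2)$. Hence $Z_\pm\ge e^{-Cnb^2}$. Given $Y$ and the true index, the other $p-1$ products in $\hat Z_\pm$ are independent, with mean $Z_\pm$ and second moment at most $e^{Cnb^2}$. The product for the true index has expectation at most $e^{Cnb^2}$, since $\E(Y_i\mid X,\theta_0)=O(b)$. For small $t$, under either response law,
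\[
\E|\hat Z_\pm/Z_\pm-1|\le Ce^{Cnb^2}p^{-1/2}\le Cp^{-1/3}\le Cn^{-2/3}.
\]
The two quasi-posterior probabilities of $\omega=1$ therefore differ by $O(n^{-2/3})$ in mean. By Lemma~\ref{lem:lower}, the average over $X$ of $\E_+Q(\omega=1)-\E_-Q(\omega=1)$ is at least $cnb^3-Cn^{-2/3}$.

Hoeffding's inequality, applied to the entries of $X^\top X/n$, shows that $X$ is admissible except with probability $2p^2e^{-cn}$. Both error terms are negligible relative to $nb^3=t^{3/2}\{(\log p)^3/n\}^{1/2}$. Some admissible design thus has a difference of at least $cnb^3/2$, and \eqref{eq:sign} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:holder} and Proposition~\ref{prop:skew}}\label{sec:holderproof}

Throughout, $n$ is large and functions are identified with their values on the grid.

\paragraph{Lower bound.}
Let $\alpha'=\max(\alpha,2d/3)$ and $J_0=n^{3d/(6\alpha'+2d)}\le\sqrt n$. Take $J\asymp J_0$ disjoint grid-aligned cubes of side $a=\lfloor NJ_0^{-1/d}\rfloor/N$. Fix a smooth, nonnegative and nonzero bump with compact support in $(0,1)^d$. Rescale it to each cube and multiply it by $ta^{\alpha'}$. Use these bumps to define the block prior for the function $\eta$, with $b_i$ their values on the grid.

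We have $\|\eta\|_{C^\alpha}\le Ct$, so the prior is supported on $\Theta$ when $t$ is a small constant. The sign is a function of the parameter, because $G$ and its reflection have disjoint supports. Furthermore,
\[
Jq_2^3\asymp t^6n^3J_0^{-2-6\alpha'/d}=t^6,\qquad Jq_3\asymp t^3nJ_0^{-3\alpha'/d}=t^3\epsilon_n,
\]
and $q_2\to0$. Lemma~\ref{lem:lower} and \eqref{eq:sign} give the lower bound.

\paragraph{Projections and localization.}
Let $L$ be the least integer with $2^{Ld}>n^{5/6}$. For $0\le m<L$, let $K_m$ be the orthogonal projection in $\R^n$ onto piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $2^{-m}$. The number of grid points along each side tends to infinity, uniformly in $m<L$. The normalized Gram matrices of the rescaled monomials therefore converge uniformly to a positive definite matrix. Hence $K_m$ is block diagonal with entries at most $C2^{md}/n$ in absolute value, and its absolute row sums are bounded. Taylor's theorem gives
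\begin{equation}\label{eq:approx}
\|f-K_mf\|_\infty\le C2^{-m\alpha}\|f\|_{C^\alpha}.
\end{equation}
Set $K_{-1}=0$, $K_L=I$ and $\Delta_m=K_m-K_{m-1}$. The matrices $\Delta_0,\ldots,\Delta_L$ are symmetric, add up to $I$, and have bounded absolute row sums. Since $v(\theta)$ is bounded in $C^\alpha$,
\begin{equation}\label{eq:levels}
\|\Delta_mv(\theta)\|_\infty\le C2^{-m\alpha}\quad(m\le L),\qquad |(\Delta_m)_{ij}|\le C2^{md}/n\quad(m<L).
\end{equation}

A ball in $C^\alpha$ can be covered by $\exp(Cx^{-d/\alpha})$ uniform balls of radius $x$ \citep[Theorem 2.7.1]{vandervaart1996}. The model thus has entropy at most $D=Cn^{d/(\alpha+d)}$, and Lemma~\ref{lem:contract} applies. On its set $A$,
\[
\|v\|_\infty\le C2^{md/2}(D/n)^{1/2}+C2^{-m\alpha}\qquad(m<L).
\]
Choosing $2^{md}\asymp(n/D)^{1/2}$ shows that $\|v\|_\infty\le n^{-c}$ on $A$.

\paragraph{Concentration in the reference model.}
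For $0\le\tau,\delta\le n^{-1/6}$ and a constant $C_3$, put
\begin{equation}\label{eq:W}
w_i=v_i^4+\tau|v_i|^3+\delta v_i^2,\qquad W=C_3(\log n)^3\sum_iw_i.
\end{equation}
Let $r_n=n^{-\alpha/(2\alpha+d)}\log n$ and $e_n=(\log n)^3n(r_n^4+\tau r_n^3+\delta r_n^2)$. We claim that, with $\theta_0\sim\Pi$,
\begin{equation}\label{eq:expmoment}
\E\min\left\{1,\int_A(e^{\lambda W}-1)\,\dd\PR\right\}\le C(e_n+n^{-1}).
\end{equation}

We may assume $e_n\le1$. Let $z$ be the vector of normal components in the reference model, and draw $\theta_1\sim\PR$. Because $\PR$ is a genuine posterior, each of the two vectors
\[
Z^j=z-(\chi\circ h)\{\mu(\theta_j)\},\qquad j=0,1,
\]
is standard normal. Their difference is bounded in $C^\alpha$. Let $K=K_m$, where $2^{-m}\asymp n^{-1/(2\alpha+d)}$. From $\chi'\ge1/2$ and \eqref{eq:approx},
\[
|v_i(\theta_1)|\le2|(KZ^0)_i|+2|(KZ^1)_i|+r_n.
\]
Separate the indices according to whether $\max_j|(KZ^j)_i|$ exceeds $r_n$. Where it does not, $|v_i|\le5r_n$. Where it does, use $w_i\le n^{-c}v_i^2$, which holds on $A$. For $\theta_1\in A$ this gives
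\[
\lambda W(\theta_1)\le Ce_n+\frac{\Sigma_0+\Sigma_1}8,\qquad \Sigma_j=\sum_i(KZ^j)_i^2\,1\{|(KZ^j)_i|>r_n\}.
\]
For fixed $j$, let $X_q$ be the squared norm of $KZ^j$ on cube $q$. The $X_q$ are independent chi-squared variables with a fixed number of degrees of freedom. On that cube, $(KZ^j)_i^2\le K_{ii}X_q$. Hence $\Sigma_j\le\sum_qX_q1(X_q>c\log^2n)$, and
\[
\E e^{\Sigma_j/4}\le\big(1+Ce^{-c\log^2n}\big)^n\le1+n^{-1}.
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:expmoment}.

Under the hypothesis of Proposition~\ref{prop:skew}, the numbers \eqref{eq:gamma} vanish. Take $T=0$, $C_3=1$ and $\epsilon=\tau=\delta=0$. Apply \eqref{eq:local} to $Q$ and $\PR$, and integrate over $\theta_0$. Lemma~\ref{lem:contract} and \eqref{eq:expmoment} prove that proposition.

\paragraph{Spreading the skewness.}
The remaining claims of Theorem~\ref{th:holder} are trivial unless $\alpha>2d/3$. In that case, let $J=n^{3d/(6\alpha+2d)}=2^{dm_*}$. Then
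\[
1\le J\le\sqrt n,\qquad J/\sqrt n=nJ^{-3\alpha/d}=\epsilon_n.
\]
For $m=(m_1,m_2,m_3)\in\{0,\ldots,L\}^3$, define
\[
T^m(x,y,z)=S(\Delta_{m_1}x,\Delta_{m_2}y,\Delta_{m_3}z),
\]
with $\gamma_i$ as in \eqref{eq:gamma}. Thus $S=\sum_mT^m$. We split the sum in the manner of a hyperbolic cross \citep{dung2018}. Let $t_1\le t_2\le t_3$ be the numbers $m_a-m_*$ in increasing order, let $|t|=\max_a|t_a|$, and put
\[
\mathcal L=\{m:\ t_1+t_2+t_3\le|t|/3\}.
\]
For any fixed $c>0$, the sum of $2^{-c|t|}$ over all $m$ is bounded. By \eqref{eq:levels},
\begin{equation}\label{eq:outside}
\sum_{m\notin\mathcal L}|T^m\{v(\theta_1),v(\theta_2),v(\theta_3)\}|\le CnJ^{-3\alpha/d}\sum_m2^{-\alpha|t|/3}\le C\epsilon_n.
\end{equation}

For $m\in\mathcal L$, we have
\begin{equation}\label{eq:inside}
t_1+t_2\le-|t|/3,\qquad t_2\le2m_*/3.
\end{equation}
To see this, recall that $t_1\ge-m_*$. If $|t|=t_3$, then $t_1+t_2\le-2t_3/3$, which also gives $t_2\le3m_*/5$. If $|t|=-t_1$, then $2t_2\le t_2+t_3\le4|t|/3$, and both inequalities follow.

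By \eqref{eq:inside}, each of the two lowest levels satisfies $2^{dm_a}\le J^{5/3}\le n^{5/6}$, and so is less than $L$. For these levels, the entries of $\Delta_{m_a}$ and $\Delta_{m_a}^2$ are $O(2^{dm_a}/n)$. For the remaining level we use the bound on the row sums. This gives
\[
\|T^m\|^2=\sum_{i,j}\gamma_i\gamma_j\prod_{a=1}^3(\Delta_{m_a}^2)_{ij}\le C\frac{J^2}n2^{d(t_1+t_2)}\le C\epsilon_n^2\,2^{-d|t|/3}.
\]
Let $T$ be $\sum_{m\in\mathcal L}T^m$, with every entry that has a repeated index set to zero. Then $\|T\|\le C\epsilon_n$.

Each $T^m$ has bounded absolute sums over any two indices when the third is fixed. There are $O(\log^3n)$ triples $m$, so the first inequality in (c) holds for \eqref{eq:W} with $C_3$ large.

It remains to bound the deleted entries. Put $\tau=J^{5/3}/n\le n^{-1/6}$. Among any two of the three matrices $\Delta_{m_a}$, one has entries $O(\tau)$. Consider the entries whose first two indices agree, and suppose that this matrix is $\Delta_{m_1}$. Then
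\begin{align*}
\sum_{j,l}|T^m_{jjl}x_jy_jz_l|&\le C\tau\sum_{i,j,l}|(\Delta_{m_2})_{ij}(\Delta_{m_3})_{il}|\,(|x_j|^3+|y_j|^3+|z_l|^3)\\
&\le C\tau(\|x\|_3^3+\|y\|_3^3+\|z\|_3^3).
\end{align*}
The other cases are symmetric. Together with \eqref{eq:outside}, this proves (c) with $\epsilon=C\epsilon_n$.

\paragraph{Conclusion.}
Apply \eqref{eq:local} to $Q$ and $\PR$ with $\delta=0$, and integrate over $\theta_0$. By Lemma~\ref{lem:contract} and \eqref{eq:expmoment}, the two laws of $(\theta_0,\ldots,\theta_k)$ are within
\[
Ck^4\big\{\epsilon_n+(\log n)^3(nr_n^4+J^{5/3}r_n^3)+n^{-1}+e^{-D}\big\}.
\]
The term $nr_n^4$ is polynomially smaller than $\epsilon_n$, because
\[
\frac{2\alpha-d}{2\alpha+d}-\frac{3\alpha-2d}{6\alpha+2d}=\frac{\alpha(6\alpha-d)}{(2\alpha+d)(6\alpha+2d)}>0.
\]
So is $J^{5/3}r_n^3$. Indeed, $r_n\le n^{-2/7}\log n$, and hence
\[
J^{5/3}r_n^3/\epsilon_n=J^{2/3}n^{1/2}r_n^3\le n^{5/6-6/7}\log^3n.
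\]
The distance is therefore at most $Ck^4\epsilon_n$. The law in the reference model is exchangeable, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:psi}}

We first bound the error of $\hat\psi$. Write $\mu_i=\mu_i(\theta_0)$ and $P(y,x)=(y-x)^2/V(x)$. Then $n^{-1}\sum_iP(Y_i,\mu_i)=\psi+O_P(n^{-1/2})$.

In case (i), Lemma~\ref{lem:contract} gives $\|\hat\mu-\mu\|_2^2=O_P(D)$. Since $|\partial_xP|\le C(1+y^2)$ on $\M$, the Cauchy--Schwarz inequality yields $\hat\psi-\psi=O_P\{(D/n)^{1/2}\}$. Choose $\delta$ with $(D/n)^{1/2}=o(\delta)$ and $\delta D\to0$.

In case (ii), $\hat\mu-\mu=K(Y-\mu)-(I-K)\mu$ for a projection $K=K_m$ of rank of order $n'=n^{d/(2\alpha+d)}=o(\sqrt n)$. Expand $\sum_iP(Y_i,\hat\mu_i)$ about $\mu$. We have $|\partial_x^2P|\le C(1+y^2)$ and $\E(\hat\mu_i-\mu_i)^4\le C(n'/n)^2$, so the quadratic remainder is $O_P(n')$. For the linear term, write $\partial_xP(Y_i,\mu_i)=f_i+\xi_i$, where $f=-\psi(V'/V)(\mu)$ is bounded in $C^\alpha$ and the $\xi_i$ are centered given $\theta_0$. Conditionally on $\theta_0$, the four contributions are as follows:
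\begin{itemize}
\item $\xi^\top K(Y-\mu)$ has mean and variance $O(n')$;
\item $\xi^\top(I-K)\mu$ and $f^\top K(Y-\mu)$ have mean zero and variance $O(n)$;
\item $f^\top(I-K)\mu=\{(I-K)f\}^\top(I-K)\mu=O(n')$, by \eqref{eq:approx}.
\end{itemize}
Hence $\hat\psi-\psi=O_P(n^{-1/2})$, and we choose $\delta=n^{-1/2}\log n$.

In both cases, $\psi/\hat\psi\in[1-\delta,1+\delta]$ with probability tending to one. Let $H$ be the log-quasi-likelihood ratio and put $Z(t)=\int e^{tH}\dd\Pi$. We show that $Z$ is nearly constant on this interval.

Enlarge the parameter by a label $j$, uniform on $\{-1,0,1\}$ and independent of $\theta$ under the prior. Replace $\ell_i^1$ by $(1+j\delta)\ell_i^1$, and leave $\ell_i^0$ unchanged. Conditions (a)--(c) persist once $\delta v_i^2$ is added to $w_i$. In case (i), the function $W=\|v\|_3^3+\delta\|v\|_2^2$ is at most $C(\Lambda+\delta D)$ on $A$. In case (ii), inequality \eqref{eq:expmoment} applies and $(\log n)^3n\delta r_n^2\to0$. Lemma~\ref{lem:contract} controls $A^c$ for all three labels. Thus the right side of \eqref{eq:local}, integrated over $\theta_0$, tends to zero for $k=2$.

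Under the genuine posterior, the label remains uniform. Under the enlarged quasi-posterior, it has probabilities $p_j\propto Z(1+j\delta)$. Comparing the probabilities that two draws have the same label gives $\E\sum_jp_j^2\to1/3$. Equivalently, $\E\sum_j(p_j-1/3)^2\to0$. Therefore $Z(1\pm\delta)/Z(1)\to1$ in probability. Convexity of $\log Z$ implies
\[
\sup_{|t-1|\le\delta}|\log Z(t)-\log Z(1)|\to0\quad\text{in probability}.
\]
The Hellinger affinity between $\Pi_{tH}$ and $Q=\Pi_H$ is $Z\{(1+t)/2\}/\{Z(1)Z(t)\}^{1/2}$. It tends to one in probability, uniformly on the interval. Taking $t=\psi/\hat\psi$ gives $\E\|\hat Q-Q\|_{\TV}\to0$. Finally, the calibration errors of $\hat Q$ and $Q$ differ by at most $k\,\E\|\hat Q-Q\|_{\TV}$. \qed

\begin{thebibliography}{99}

\bibitem[Agnoletto et~al.(2025)]{agnoletto2025}
Agnoletto, D., Rigon, T. and Dunson, D.~B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. \emph{Biometrika} 112. arXiv:2311.00820.

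\bibitem[Bissiri et~al.(2016)]{bissiri2016}
Bissiri, P.~G., Holmes, C.~C. and Walker, S.~G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.

\bibitem[Brown and Low(1996)]{brown1996}
Brown, L.~D. and Low, M.~G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

\bibitem[Carmona and Hu(2006)]{carmona2006}
Carmona, P. and Hu, Y. (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 215--222.

\bibitem[Castillo and Nickl(2013)]{castillo2013}
Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41, 1999--2028.

\bibitem[Chatterjee(2006)]{chatterjee2006}
Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2061--2076.

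\bibitem[Cook et~al.(2006)]{cook2006}
Cook, S.~R., Gelman, A. and Rubin, D.~B. (2006). Validation of software for Bayesian models using posterior quantiles. \emph{J. Comput. Graph. Statist.} 15, 675--692.

\bibitem[D\~ung et~al.(2018)]{dung2018}
D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

\bibitem[Fan et~al.(2007)]{fan2007}
Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.

\bibitem[Freedman(1999)]{freedman1999}
Freedman, D. (1999). On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Ann. Statist.} 27, 1119--1140.

\bibitem[Grama and Nussbaum(1998)]{grama1998}
Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.

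\bibitem[Guionnet et~al.(2023)]{guionnet2023}
Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. (2023). Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283.

\bibitem[Hadj-Amar and Jewson(2026)]{hadjamar2026}
Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

\bibitem[Kleijn and van~der Vaart(2006)]{kleijn2006}
Kleijn, B.~J.~K. and van~der Vaart, A.~W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34, 837--877.

\bibitem[Knowles and Yin(2017)]{knowles2017}
Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 257--352.

\bibitem[L\^e(2006)]{le2006}
L\^e, H.~V. (2006). Statistical manifolds are statistical models. \emph{J. Geom.} 84, 83--93.

\bibitem[Linero(2024)]{linero2024}
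Linero, A.~R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.

\bibitem[Miller(2021)]{miller2021}
Miller, J.~W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22(168), 1--53.

\bibitem[Monahan and Boos(1992)]{monahan1992}
Monahan, J.~F. and Boos, D.~D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.

\bibitem[Rei\ss(2008)]{reiss2008}
Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.

\bibitem[Shang and Cheng(2018)]{shang2018}
Shang, Z. and Cheng, G. (2018). Gaussian approximation of general non-parametric posterior distributions. \emph{Inf. Inference} 7, 509--529.

\bibitem[Spokoiny and Panov(2019)]{spokoiny2019}
Spokoiny, V. and Panov, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein--von Mises theorem. arXiv:1910.06028.

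\bibitem[Talts et~al.(2018)]{talts2018}
Talts, S., Betancourt, M., Simpson, D., Vehtari, A. and Gelman, A. (2018). Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

\bibitem[van~der Vaart and Wellner(1996)]{vandervaart1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wedderburn(1974)]{wedderburn1974}
Wedderburn, R.~W.~M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika} 61, 439--447.

\bibitem[Zou and Reeves(2026)]{zou2026}
Zou, W. and Reeves, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

\end{thebibliography}

\end{document}
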